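\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QQ}{\mathsf{Q}}

\title{Minimax Robust Volatility Matrix Estimation under Heavy-Tailed Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of large volatility matrices rest on concentration inequalities for their entries. For microstructure noise with a finite $2\alpha$-th moment, $1<\alpha\le2$, Shin, Kim and Fan obtained the error bound $(n^{-1/2}\log\delta^{-1})^{(\alpha-1)/\alpha}$ at confidence level $1-\delta$. We show that this loss from heavy tails can be removed. We multiply pre-averaged returns built from two interleaved subsamples and truncate the product. The resulting interleaved robust pre-averaging (IRP) estimator satisfies the sub-Gaussian bound $(n^{-1/2}\log\delta^{-1})^{1/2}$ as soon as the noise has bounded variance. Observations may be asynchronous, the noise may be endogenous, and jumps may have any activity index below one. We then find the minimax rates for noise with infinite variance, $1/2<\alpha<1$, whose distribution may change over time. At a fixed confidence level they are $n^{-(2\alpha-1)/(4\alpha)}$ for martingale difference noise and $n^{-(2\alpha-1)/(5\alpha-1)}$ for independent noise. The lower bounds hold for all estimators, and they match the upper bounds in both $n$ and $\delta$ for every pair of tail indices. We also obtain the optimal maximum norm rate for a large matrix and, for martingale difference noise, an estimator that adapts to unknown tail indices.
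\end{abstract}

\section{Introduction}

Intraday prices carry much information about the daily volatility matrix, but they are recorded with microstructure noise and at times that differ across assets. Many estimators correct for these effects. Among them are the two-scale and multi-scale estimators (Zhang et al., 2005; Zhang, 2006), realized kernels (Barndorff-Nielsen et al., 2008), and pre-averaging (Jacod et al., 2009; Christensen et al., 2010). With $n$ observations and Gaussian noise, the best rate is $n^{-1/4}$ (Gloter and Jacod, 2001). When the number $p$ of assets is large, an entrywise estimator is regularized by thresholding (Tao et al., 2013) or by principal orthogonal complement thresholding (POET; Fan et al., 2013). The theory of both methods needs an error bound for each entry that fails with very small probability.

Heavy tails make such bounds hard to obtain. Fan and Kim (2018) proved a sub-Gaussian bound for noise with a finite fourth moment. Shin, Kim and Fan (2023), whose work is our starting point, allowed the noise of asset $i$ to have only $2\alpha_i$ moments, where $\alpha_i>1$. Their adaptive robust pre-averaging (ARP) estimator of the integrated covariance $\Gamma_{ij}$ has, with probability $1-\delta$, an error of at most
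\begin{equation}\label{eq-old}
C\big(n^{-1/2}\log\delta^{-1}\big)^{(\alpha_{ij}-1)/\alpha_{ij}},\qquad
\alpha_{ij}=2\wedge\frac{2\alpha_i\alpha_j}{\alpha_i+\alpha_j}.
\end{equation}
To our knowledge, this is the best available deviation bound below four moments. Its exponent tends to zero as the number of moments decreases to two. Yet Donker van Heel and Shephard (2026) report that the noise in the trades of heavily traded stocks can have infinite variance. Their robust filters, like the local M-estimators of Mykland and Zhang (2016), are designed for data with large outliers. We know of no minimax deviation theory for this range of moments.

This paper determines the minimax deviation rate for all tail indices above $1/2$. The ARP estimator first estimates the sum of $\Gamma_{ij}$ and a multiple of the noise covariance, and the rate \eqref{eq-old} is the cost of that step. We avoid the step by multiplying a pre-averaged return from the even ticks with one from the odd ticks. No noise variable is ever squared, so two moments of the noise give two moments of the product. Table \ref{tab} shows the resulting rates. With three moments, for example, $n^{-1/6}$ becomes $n^{-1/4}$. The tail index starts to matter only when the variance is infinite. From that point on, the rate also depends on whether the noise is independent or only a martingale difference sequence.

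\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $1/2<\alpha\le1$ & $1<\alpha<2$ & $\alpha\ge2$\\ \hline
ARP bound, i.i.d.\ noise & none & $n^{-(\alpha-1)/(2\alpha)}$ & $n^{-1/4}$\\
Minimax, independent noise & $n^{-(2\alpha-1)/(5\alpha-1)}$ & $n^{-1/4}$ & $n^{-1/4}$\\
Minimax, martingale differences & $n^{-(2\alpha-1)/(4\alpha)}$ & $n^{-1/4}$ & $n^{-1/4}$\\ \hline
\end{tabular}
\caption{Rates for fixed $\delta$ and $\alpha_i=\alpha_j=\alpha$. The last two rows are proved here.}\label{tab}
\end{table}

Several ingredients are borrowed. Truncating pre-averaged products and handling overlapping windows by H\"older's inequality follow Fan and Kim (2018) and Shin et al.\ (2023), who build on Catoni (2012). Removing diagonal terms by splitting the sample is classical for quadratic functionals (Bickel and Ritov, 1988), and flat-top realized kernels remove squared noise terms in another way. Jump thresholding is due to Mancini (2009). Our lower bounds start from the fact, familiar in mean estimation (Devroye et al., 2016), that a rare outlier can offset a shift of location. The main work in them is to construct time-varying shifts that hide a change of volatility.

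Section \ref{sec2} describes the model and Section \ref{sec3} defines the estimator. Section \ref{sec4} states the upper and lower bounds. Section \ref{sec5} treats large matrices and unknown tail indices, and Section \ref{sec6} concludes. All proofs are in the Appendix.

\section{The model setup}\label{sec2}

We write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The letters $C$ and $c$ stand for positive constants that do not depend on $n$, $p$ or $\delta$. Throughout, $0<\delta\le1/16$ and
\[
L=\log\delta^{-1},
\]
so that $L>e$.

On a filtered probability space satisfying the usual conditions, the vector $X=(X_1,\ldots,X_p)^\top$ of log-prices follows
\begin{equation}\label{eq-X}
dX(t)=\mu(t)\,dt+\sigma^\top(t)\,dW(t)+dJ(t),\qquad 0\le t\le1 .
\end{equation}
Here $\mu$ and $\sigma$ are progressively measurable, $W$ is an $(\FF_t)$-Brownian motion, and
\[
J_i(t)=\int_0^t\!\int_{|x|>1}x\,N_i(dx,ds)+\int_0^t\!\int_{|x|\le1}x\,\{N_i(dx,ds)-I_i(dx)ds\}
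\]
for an $(\FF_t)$-Poisson random measure $N_i$ with L\'evy measure $I_i$. Different assets may jump together. The target is
\[
\Gamma=(\Gamma_{ij})=\int_0^1\gamma(t)\,dt,\qquad \gamma=\sigma^\top\sigma .
\]
Let $\XX$ be the $\sigma$-field generated by the whole paths of $X,\mu,\sigma,W,N_1,\ldots,N_p$.

We synchronize the data by a generalized sampling time (A\"it-Sahalia et al., 2010). This is a partition $0=\tau_0<\cdots<\tau_n=1$ such that each asset $i$ has an observation time $\tau_{i,k}\in(\tau_{k-1},\tau_k]$ for each $k$. The data are
\begin{equation}\label{eq-Y}
Y_{i,k}=X_i(\tau_{i,k})+\epsilon_{i,k},\qquad i=1,\ldots,p,\quad k=1,\ldots,n,
\end{equation}
where the noise vector $\epsilon_k=(\epsilon_{1,k},\ldots,\epsilon_{p,k})^\top$ is $\FF_{\tau_k}$-measurable. Its coordinates may be arbitrarily dependent. We take the times to be deterministic. Times that are independent of the prices and the noise are covered by conditioning.

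\section{Interleaved robust pre-averaging estimator}\label{sec3}

Let $\psi_\lambda(x)=(-\lambda)\vee(x\wedge\lambda)$, with $\psi_\infty(x)=x$. Choose an even bandwidth $K$ and put $h=K/n$. For $k=0,\ldots,n-2K$ and $s\in\{0,1\}$, define
\begin{equation}\label{eq-Z}
Z^s_{i,k}(\lambda)=\frac2K\sum_{\substack{1\le l\le K\\ l\equiv s\ (\mathrm{mod}\ 2)}}\psi_\lambda\big(Y_{i,k+l+K}-Y_{i,k+l}\big).
\end{equation}
For $\lambda=\infty$ this is a pre-averaged return with triangular weights. The variables $Z^0_{i,k}$ and $Z^1_{j,k}$ cover almost the same stretch of time. Because $K$ is even, they use disjoint sets of ticks.

We set
\[
B=\sqrt{h/L},\qquad \omega=K\sqrt h,\qquad u=\sqrt h\,\log h^{-1},
\]
and, for levels $\lambda_i,\lambda_j\in[1,\infty]$,
\begin{equation}\label{eq-Q}
Q_{ij,k}=\psi_B\big\{Z^0_{i,k}(\lambda_i)Z^1_{j,k}(\lambda_j)\big\}\,
\one\big\{|Z^0_{i,k}(\omega)|\vee|Z^1_{j,k}(\omega)|\le u\big\}.
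\end{equation}
The interleaved robust pre-averaging (IRP) estimator is
\begin{equation}\label{eq-IRP}
\widehat\Gamma_{ij}=\widehat\Gamma_{ji}=\frac{3}{2K}\sum_{k=0}^{n-2K}Q_{ij,k},\qquad i\le j .
\end{equation}
It needs no bias correction and no estimate of the noise covariance.

The function $\psi_B$ limits the influence of a single window. The indicator discards windows that contain a jump. It can tell jumps from noise outliers because a jump enters many terms of \eqref{eq-Z}, while an outlier enters one term and moves $Z^s_{i,k}(\omega)$ by at most $4\sqrt h$. The levels $\lambda_i$ and $\lambda_j$ are infinite except in Theorem \ref{thm3}.

\section{Theoretical properties of the IRP estimator}\label{sec4}

\begin{assumption}\label{as1}
For constants $\nu\ge4$, $\pi\in[0,2)$ and $\alpha_1,\ldots,\alpha_p>1/2$, the following hold almost surely for all $i$, $k$ and $t$.
\begin{enumerate}
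\item[(a)] $|\mu_i(t)|\le\nu$ and $\gamma_{ii}(t)\le\nu$.
\item[(b)] $\tau_k-\tau_{k-1}\le\nu/n$.
\item[(c)] $\int(|x|^\pi\wedge1)\,I_i(dx)\le\nu$.
\item[(d)] $\E(\epsilon_{i,k}\mid\FF_{\tau_{k-1}}\vee\XX)=0$ and $\E(|\epsilon_{i,k}|^{2\alpha_i}\mid\FF_{\tau_{k-1}}\vee\XX)\le\nu$.
\end{enumerate}
\end{assumption}

\begin{remark}
The volatility need not be smooth. The law of the noise may depend on time, on past noise and on the price. In Shin et al.\ (2023), the noise is i.i.d.\ over time and independent of the price. Their moment condition on the pre-averaged variables bounds the noise variance, by Jensen's inequality. Their noise therefore satisfies (d) with $\alpha_i=1$.
\end{remark}

Let $q_i=2(\alpha_i\wedge1)\in(1,2]$, and let $\kappa_i=q_i/(q_i-1)\ge2$ be the conjugate exponent. Define
\begin{equation}\label{eq-hmd}
\kappa_{ij}=\kappa_i\vee\kappa_j,\qquad h^{\md}_{ij}=L^{-1/2}(L/n)^{1/\kappa_{ij}} .
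\end{equation}

\begin{thm}\label{thm1}
(Upper bound) Suppose Assumption \ref{as1} holds. Take $\lambda_i=\lambda_j=\infty$ and an even $K$ with $h^{\md}_{ij}\le h\le1/L$. Then
\begin{equation}\label{eq-up}
\Pr\Big\{|\widehat\Gamma_{ij}-\Gamma_{ij}|\le C\Big[\sqrt{Lh}+\big(h\log^2h^{-1}\big)^{1-\pi/2}\Big]\Big\}\ge1-\delta,
\end{equation}
where $C$ depends only on $\nu$. If $\pi<1$, the error bound is at most $C_*\sqrt{Lh}$, where $C_*$ depends only on $\nu$ and $\pi$. If in addition $Lh^{\md}_{ij}\le1/2$ and $K$ is the smallest even integer with $K\ge nh^{\md}_{ij}$, it is at most
\[
C_*\sqrt{2Lh^{\md}_{ij}}=\sqrt2\,C_*L^{1/4}(L/n)^{1/(2\kappa_{ij})}.
\]
\end{thm}

When $\alpha_i,\alpha_j\ge1$, we have $h^{\md}_{ij}=n^{-1/2}$. For $\pi<1$ and $L\le\sqrt n/2$, Theorem \ref{thm1} then gives
\begin{equation}\label{eq-subG}
\Pr\big\{|\widehat\Gamma_{ij}-\Gamma_{ij}|\le C(n^{-1/2}\log\delta^{-1})^{1/2}\big\}\ge1-\delta .
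\end{equation}
This improves the exponent in \eqref{eq-old} whenever $\alpha_{ij}<2$, and the tuning uses only $n$ and $\delta$. The restriction $Lh^{\md}_{ij}\le1/2$ loses nothing. Outside that range the rate is at least a constant, and the estimator $0$ attains it.

\begin{remark}
The proof of \eqref{eq-old} bounds the number of jumps above a polynomially small level by a multiple of $\log(n/\delta)$. For a fixed L\'evy measure and $\delta=n^{-c}$, this step requires a Blumenthal--Getoor index of zero. The bound \eqref{eq-subG} allows every index below one. For $\pi\ge1$ the second term of \eqref{eq-up} can dominate, and we do not claim that it is sharp. Some loss is unavoidable as $\pi\to2$, even without noise (Jacod and Reiss, 2014).
\end{remark}

Let $\mathcal P^{\md}$ be the class of models \eqref{eq-X}--\eqref{eq-Y} that satisfy Assumption \ref{as1} with given $\nu$, $\pi$ and $\alpha_1,\ldots,\alpha_p$. In the lower bounds, the infimum runs over all estimators, including those that depend on $\delta$ and on these constants.

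\begin{thm}\label{thm2}
(Lower bound) There is $c>0$, depending only on $\alpha_i$ and $\alpha_j$, such that whenever $Lh^{\md}_{ij}\le1$,
\[
\inf_{\widetilde\Gamma_{ij}}\ \sup_{\mathcal P^{\md}}\ \Pr\Big\{|\widetilde\Gamma_{ij}-\Gamma_{ij}|\ge c\sqrt{Lh^{\md}_{ij}}\Big\}\ge2\delta .
\]
\end{thm}

For $\alpha_i,\alpha_j\ge1$, this is the classical bound for i.i.d.\ Gaussian noise, written with its dependence on $\delta$. Hence \eqref{eq-subG} is also optimal within the model of Shin et al.\ (2023). The new part of Theorem \ref{thm2} is the case $\alpha_i\wedge\alpha_j<1$.

\begin{remark}
Theorem 2 of Shin et al.\ (2023) gives a lower bound of the order \eqref{eq-old}. It does not conflict with \eqref{eq-subG}, because its target is $\Gamma_{ij}$ plus a multiple of the noise covariance. The two hypotheses in its proof share the same price process, so they say nothing about estimating $\Gamma_{ij}$.
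\end{remark}

We next ask what is gained when the noise is independent over time and independent of the price.

\begin{assumption}\label{as2}
For each $k$, the vector $\epsilon_k$ is independent of $\FF_{\tau_{k-1}}\vee\XX$.
\end{assumption}

The law of $\epsilon_k$ may still vary with $k$. Let $\mathcal P^{\ind}$ be the subclass of $\mathcal P^{\md}$ in which Assumption \ref{as2} holds. Define $h^{\ind}_{ij}=h'_{ij}\vee h''_{ij}$, where
\begin{equation}\label{eq-hind}
h'_{ij}=n^{-2/(\kappa_{ij}+2)},\qquad
h''_{ij}=\big(Ln^{2a_{ij}}\big)^{-1/(3+4a_{ij})},\qquad
a_{ij}=\frac1{\kappa_i-2}+\frac1{\kappa_j-2}.
\end{equation}
We set $h''_{ij}=0$ if $\alpha_i\vee\alpha_j\ge1$.

\begin{thm}\label{thm3}
(Upper bound) Suppose Assumptions \ref{as1} and \ref{as2} hold, and take an even $K$ with $h^{\ind}_{ij}\le h\le1/L$. For $m\in\{i,j\}$, take $\lambda_m=(nh^2)^{1/(2-q_m)}$ if $q_m<2$ and $\lambda_m=\infty$ if $q_m=2$. Then \eqref{eq-up} holds. In particular, if $\pi<1$, $Lh^{\ind}_{ij}\le1/2$ and $K$ is the smallest even integer with $K\ge nh^{\ind}_{ij}$, then
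\[
\Pr\Big\{|\widehat\Gamma_{ij}-\Gamma_{ij}|\le C_*\sqrt{2Lh^{\ind}_{ij}}\Big\}\ge1-\delta .
\]
\end{thm}

\begin{thm}\label{thm4}
(Lower bound) There is $c>0$, depending only on $\alpha_i$ and $\alpha_j$, such that whenever $Lh^{\ind}_{ij}\le1$,
\[
\inf_{\widetilde\Gamma_{ij}}\ \sup_{\mathcal P^{\ind}}\ \Pr\Big\{|\widetilde\Gamma_{ij}-\Gamma_{ij}|\ge c\sqrt{Lh^{\ind}_{ij}}\Big\}\ge2\delta .
\]
\end{thm}

For $\pi<1$, Theorems \ref{thm1}--\ref{thm4} determine the minimax deviation rate over both classes up to constants.

\begin{remark}
The two classes respond differently to heterogeneous tails. Over $\mathcal P^{\md}$, only the heavier of the two tails matters. Over $\mathcal P^{\ind}$, a light tail in one asset helps. For fixed $\delta$ and $\alpha_i=\alpha<1$, the rate is $n^{-(2\alpha-1)/(5\alpha-1)}$ if $\alpha_j=\alpha$, and it improves to $n^{-(2\alpha-1)/(6\alpha-2)}$ if $\alpha_j\ge1$. All these exponents vanish as $\alpha\downarrow1/2$. Thus a bounded first moment alone allows no polynomial rate in either class.
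\end{remark}

\section{Application to large volatility matrix estimation}\label{sec5}

\subsection{Maximum norm and POET}

In the next proposition, $\star$ is either $\md$ or $\ind$. Each entry is tuned as in the last part of Theorem \ref{thm1} or Theorem \ref{thm3}, respectively.

\begin{proposition}\label{prop1}
Let $p\ge16$ and $\pi<1$.
\begin{enumerate}
\item[(a)] Let $b>0$ and $L=(b+2)\log p$, and suppose $Lh^\star_{ij}\le1/2$ for all $i,j$. Under every model in $\mathcal P^\star$, with probability at least $1-p^{-b}$,
\[
|\widehat\Gamma_{ij}-\Gamma_{ij}|\le C_*\sqrt{2Lh^\star_{ij}}\quad\text{for all }i,j .
\]
\item[(b)] Let $\alpha_1=\cdots=\alpha_p$ and $L=\log p$, and suppose $Lh^\star_{11}\le1$. Then
\[
\inf_{\widetilde\Gamma}\ \sup_{\mathcal P^\star}\ \Pr\Big\{\|\widetilde\Gamma-\Gamma\|_{\max}\ge c\sqrt{Lh^\star_{11}}\Big\}\ge1-e^{-2}.
\]
\end{enumerate}
\end{proposition}

The dependence on $\log p$ is therefore sharp as well. For noise with bounded variance, the maximum norm rate is $(n^{-1/2}\log p)^{1/2}$.

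\begin{remark}
Proposition 1 of Shin et al.\ (2023) analyzes POET when $\Gamma$ is of low rank plus sparse, under their condition (5.1) and Assumption 3. It accepts any input whose maximum norm error is below $C(n^{-1/2}\log p)^{(a-1)/a}$ with probability $1-p^{-1}$. Its bound on the relative Frobenius error is a sparsity term plus $Cp^{1/2}(n^{-1/2}\log p)^{(2a-2)/a}$. The ARP input gives $a=2\wedge\min_i\alpha_i$. The IRP input gives $a=2$ whenever $\min_i\alpha_i\ge1$. With three moments, the last term then vanishes for $p$ up to $n$ instead of $n^{2/3}$, apart from logarithms.
\end{remark}

\subsection{Unknown tail indices}

If the noise variance may be infinite, the best bandwidth depends on the tail indices. The estimator of Theorem \ref{thm1} has no other tuning parameter, so the method of Lepski (1990) applies. It needs neither Pareto tails nor estimates of the indices.

Let $n\ge2$ and $L'=\log(\delta^{-1}\log_2n)$, and let $\mathcal K$ be the set of powers of two in $[2,n/L']$. For $K\in\mathcal K$, compute \eqref{eq-IRP} with $\lambda_i=\lambda_j=\infty$ and with $L'$ in place of $L$. Let $\mathcal I_K$ be the closed interval centered at this value with radius $C_0\sqrt{L'K/n}$. Let $\widehat K$ be the smallest $K\in\mathcal K$ for which $\bigcap_{K'\in\mathcal K,\,K'\ge K}\mathcal I_{K'}$ is nonempty. Define $\widehat\Gamma^{\mathrm{ad}}_{ij}$ as the midpoint of that intersection.

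\begin{proposition}\label{prop2}
Suppose Assumption \ref{as1} holds with $\pi<1$, and let $C_0\ge C_*$. Put $r'=L'^{1/4}(L'/n)^{1/(2\kappa_{ij})}$. If $r'^2\le1/2$, then
\[
\Pr\big\{|\widehat\Gamma^{\mathrm{ad}}_{ij}-\Gamma_{ij}|\le3C_0r'\big\}\ge1-\delta .
\]
\end{proposition}

If $\delta\le1/\log_2n$, then $L'\le2L$, and the minimax rate over $\mathcal P^{\md}$ is attained for all tail indices at once. The choice of $C_0$ requires upper bounds on $\nu$ and $\pi$.

\section{Conclusion}\label{sec6}

A bounded noise variance is enough to estimate each entry of an integrated volatility matrix with sub-Gaussian deviations at the rate $n^{-1/4}$. Between one and two moments the rate slows down. We have found it exactly for martingale difference noise and for independent noise, and one family of estimators attains it in both cases.

The results have three limits. The lower bounds for infinite variance use noise laws that vary over time, so they do not rule out faster rates for identically distributed noise. The tuning in Theorem \ref{thm3} uses the tail indices when they are below one. Finally, we have not optimized constants or studied the estimator numerically.

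\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item A\"it-Sahalia, Y., Fan, J. and Xiu, D. (2010). High-frequency covariance estimates with noisy and asynchronous financial data. \emph{J. Amer. Statist. Assoc.} 105, 1504--1517.
\item Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76, 1481--1536.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\item Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. \emph{J. Econometrics} 159, 116--133.
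\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\item Donker van Heel, S. and Shephard, N. (2026). Filtering without recursion and some of its uses in financial economics. arXiv:2609.07207.
\item Fan, J. and Kim, D. (2018). Robust high-dimensional volatility matrix estimation for high-frequency factor model. \emph{J. Amer. Statist. Assoc.} 113, 1268--1283.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 603--680.
\item Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2249--2276.
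\item Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42, 1131--1144.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Statist.} 36, 270--296.
\item Mykland, P. A. and Zhang, L. (2016). Between data cleaning and inference: pre-averaging and robust estimators of the efficient price. \emph{J. Econometrics} 194, 242--262.
\item Shin, M., Kim, D. and Fan, J. (2023). Adaptive robust large volatility matrix estimation based on high-frequency financial data. \emph{J. Econometrics} 237, 105514. arXiv:2102.12752.
\item Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional It\^o processes with measurement errors. \emph{Ann. Statist.} 41, 1816--1864.
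\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12, 1019--1043.
\item Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100, 1394--1411.
\end{list}

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm3}}

In this subsection $C$ depends only on $\nu$. By Jensen's inequality, Assumption \ref{as1}(d) also holds with $q_i$ in place of $2\alpha_i$.

Let $h\le1/L$. If $h\ge h^{\md}_{ij}$, then $h\ge h^{1/2-1/\kappa_{ij}}n^{-1/\kappa_{ij}}$, which is the inequality $h\ge h'_{ij}$. So $h\ge h'_{ij}$ under either theorem, and hence
\begin{equation}\label{A1}
nh\cdot h^{\kappa_m/2}\ge1\quad(m=i,j),\qquad nh^2\ge1,\qquad nh\ge1/h\ge L>e .
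\end{equation}
It follows that $\sqrt h\le u\le1$ and $h\le B$. We write
\[
\Delta=\sqrt{Lh}+u^{2-\pi},\qquad\text{and note that}\qquad BL=h/B=\sqrt{Lh}.
\]

We first study one window $(\tau_k,\tau_{k+2K}]$, whose length is at most $2\nu h$. Through the proof of Lemma \ref{lem4}, $\E$ and $\Pr$ are conditional on $\FF_{\tau_k}$, while $\E_X$ and $\Pr_X$ are conditional on $\FF_{\tau_k}\vee\XX$. The subscript $s=0$ refers to asset $i$ and the ticks $k+l$ with $l$ even. The subscript $s=1$ refers to asset $j$ and odd $l$. Thus we write $Z_s(\lambda)$, $\lambda_s$, $q_s$ and $\kappa_s$. Each $Z_s(\lambda)$ involves $K$ noise variables, each exactly once.

Let $\bar X_s$ be the value of $Z_s(\infty)$ without noise. It is the integral of a deterministic weight $w_s\in[0,1]$, supported on the window, against the price. Put
\[
A_k=\int w_0(t)w_1(t)\gamma_{ij}(t)\,dt,\qquad\text{so that}\qquad|A_k|\le Ch .
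\]
Let $M_s$ be the integral of $w_s$ against the continuous martingale part of the price. Let $R_s$ be its integral against what remains of the price after removing that part and all jumps of absolute size above $u$. We use two events in $\XX$:
\begin{itemize}
\item $O$ is the event that $X_i$ and $X_j$ each oscillate by at most $1/3$ on the window;
\item $G$ is the part of $O$ on which neither price has a jump of absolute size above $u$ in the window, and $|M_s|\vee|R_s|\le u/4$ for $s=0,1$.
\end{itemize}
On $G$ we have $\bar X_s=M_s+R_s$.

\begin{lemma}\label{lem1}
We have $\E M_s^4\le Ch^2$, $\E R_s^2\le Chu^{2-\pi}$, $\Pr(O^c)\le Ch$ and $\Pr(G^c)\le Chu^{-\pi}$. Moreover,
\begin{equation}\label{A2}
|\E(\bar X_0\bar X_1\one_G)-\E A_k|\le Ch\Delta,\qquad \sqrt h\,|\E(\bar X_s\one_G)|\le Ch\Delta .
\end{equation}
\end{lemma}

\begin{proof}
The quadratic variation of the integral defining $M_s$ is at most $2\nu^2h$. Hence $\E M_s^4\le Ch^2$ and
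\[
\Pr(|M_s|>u/4)\le2\exp\{-(\log h^{-1})^2/(64\nu^2)\}\le Ch^2 .
\]
By Assumption \ref{as1}(c), each L\'evy measure $I$ satisfies
\[
I(|x|>u)\le\nu u^{-\pi},\qquad\int_{|x|\le u}x^2I(dx)\le\nu u^{2-\pi},\qquad\int_{u<|x|\le1}|x|\,I(dx)\le\nu(1+u^{1-\pi}).
\]
So $R_s$ is the sum of a drift term bounded by $Ch$, a constant bounded by $Ch(1+u^{1-\pi})$, and a compensated jump integral with variance at most $Chu^{2-\pi}$. Since $h\le u^2\le1$, we get
\[
\E R_s^2\le Chu^{2-\pi},\qquad|\E R_s|\le Ch(1+u^{1-\pi}).
\]
A jump of absolute size above one occurs in the window with probability at most $Ch$. Doob's $L^2$ inequality for the rest of the price then gives $\Pr(O^c)\le Ch$. The bound on $\Pr(G^c)$ follows from the preceding estimates and Chebyshev's inequality.

Let $S=M_0^2+M_1^2+R_0^2+R_1^2$. We have
\[
\E(M_s^2\one_{G^c})\le u^2\Pr(G^c)+\{\E M_s^4\,\Pr(|M_s|>u)\}^{1/2},
\]
and therefore $\E(S\one_{G^c})\le Chu^{2-\pi}$. It\^o's isometry gives $\E M_0M_1=\E A_k$. Continuous martingales are orthogonal to compensated jump integrals, so only the drift contributes to $\E M_sR_{1-s}$, and $|\E M_sR_{1-s}|\le Ch^{3/2}$. Also $\E|R_0R_1|\le Chu^{2-\pi}$ and $|(M_0+R_0)(M_1+R_1)|\le S$. These facts give the first bound in \eqref{A2}. For the second, note that
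\[
|\E(\bar X_s\one_G)|\le|\E R_s|+\{2\E(S\one_{G^c})\Pr(G^c)\}^{1/2}\le Ch(1+u^{1-\pi}),
\]
and use $\sqrt h\le u$.
\end{proof}

The next two lemmas concern the noise. If $\E\epsilon=0$ and $\E|\epsilon|^q\le\nu$ with $1<q\le2$, then for all $v>0$,
\begin{equation}\label{A3}
\Pr(|\epsilon|>v)\le\nu v^{-q},\qquad|\E\epsilon\one(|\epsilon|\le v)|\le\nu v^{1-q},\qquad\E\epsilon^2\one(|\epsilon|\le v)\le\nu v^{2-q}.
\end{equation}
We apply these bounds conditionally on $\XX$ and the past.

\begin{lemma}\label{lem2}
On $O$, we have $\Pr_X\{|Z_s(\omega)-\bar X_s|>u/2\}\le Ch$.
\end{lemma}

\begin{proof}
By \eqref{A1}, $\omega^{q_s}=K(Kh^{\kappa_s/2})^{q_s-1}\ge K$. In particular $\omega\ge1$. Put
\[
y^\pm(\epsilon)=\pm\omega^{-1}\epsilon\,\one(|\epsilon|\le\omega/3)+2\cdot\one(|\epsilon|>\omega/3).
\]
For $|x|\le1/3$,
\[
\pm\{\psi_\omega(x+\epsilon'-\epsilon)-x\}\le\omega\{y^\pm(\epsilon')+y^\mp(\epsilon)\}.
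\]
Indeed, equality holds if $|\epsilon|\vee|\epsilon'|\le\omega/3$. Otherwise the left side is at most $4\omega/3$ and the right side is at least $5\omega/3$.

Thus, on $O$ and for either sign, $\pm\{Z_s(\omega)-\bar X_s\}\le2\sqrt h\sum y$, where the sum has one term for each of the $K$ noise variables. Each term satisfies $|y|\le2$. By \eqref{A3}, its conditional mean and second moment are at most $C\omega^{-q_s}\le C/K$. So the conditional mean of $e^{4y}$ is at most $1+C/K$, and $\E_X\exp(4\sum y)\le C$. Markov's inequality gives $\Pr_X\{\sum y>\frac14\log h^{-1}\}\le Ch$.
\end{proof}

\begin{lemma}\label{lem3}
Under the conditions of either theorem, there are an event $F$ with $\Pr(F^c)\le ChL$, random variables $e_0,e_1$, and constants $b_0,b_1$ with $|b_s|\le C\sqrt h$, such that $Z_s(\lambda_s)=\bar X_s+e_s$ on $F$ and, on $O$,
\begin{equation}\label{A4}
\E_Xe_s^2\le Ch,\quad\E_Xe_0^2e_1^2\le Ch^2,\quad|\E_Xe_s-b_s|\le Ch\sqrt L,\quad|\E_Xe_0e_1|\le Ch\sqrt{Lh}.
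\end{equation}
\end{lemma}

\begin{proof}
First, consider Theorem \ref{thm1}. Let $v=K/\sqrt L$. The condition $h\ge h^{\md}_{ij}$ says that $v^{q_i\wedge q_j}\ge n/L$. Since $n/L\ge1$, we have $v^{q_s}\ge n/L$ for both $s$. Let $F$ be the event that all $2K$ noise variables involved are at most $v$ in absolute value. Then $\Pr(F^c)\le2\nu hL$.

Let $e_s$ be the noise part of $Z_s(\infty)$ with each $\epsilon$ replaced by $\epsilon\one(|\epsilon|\le v)$, and let $b_s=0$. Center each term given $\XX$ and the past, and write $e_s=m_s+d_s$, where $m_s$ is the martingale part. By \eqref{A3},
\[
|d_s|\le2\nu vL/n=2\nu h\sqrt L\le2\nu\sqrt h .
\]
Each of the $K$ increments of $m_s$ has conditional variance at most $4\nu K^{-2}v^2L/n=4\nu/n$. Hence $\E_Xm_s^2\le4\nu h$, and the same holds for the partial sums.

The partial sums of $m_0$ and $m_1$ never move at the same tick. Their product is therefore a martingale. Each of its $2K$ increments is an increment of one factor times the current value of the other. So $\E_Xm_0m_1=0$ and
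\[
\E_Xm_0^2m_1^2\le2K\cdot\frac{4\nu}n\cdot4\nu h=32\nu^2h^2 .
\]
Together with the bounds on $d_s$, this gives \eqref{A4}.

Now consider Theorem \ref{thm3}. Let $F$ be the whole space and $e_s=Z_s(\lambda_s)-\bar X_s$. Under $\Pr_X$, the variables $e_0$ and $e_1$ are independent, and each is an average of $K/2$ independent terms. If $q_s=2$, then $e_s$ is centered with variance at most $4\nu/K\le4\nu h$, and we put $b_s=\beta_s=0$. If $q_s<2$, put
\[
\beta_s=\lambda_s^{1-q_s}=(nh^2)^{-1/(\kappa_s-2)} .
\]
By \eqref{A1}, $\lambda_s\ge1$, $\beta_s\le\sqrt h$ and $\lambda_s^{-q_s}=\beta_s^{\kappa_s}\le h$. On $O$, each term of $e_s$ has the form $\psi_{\lambda_s}(x+\eta)-x$. Here $|x|\le1/3$, and $\eta$ is a difference of two noise variables, so that $\E\eta=0$ and $\E|\eta|^{q_s}\le4\nu$. This term differs from $\psi_{\lambda_s}(\eta)$ by at most $\one(|\eta|>\lambda_s/2)$, whose mean is at most $Ch$. Furthermore,
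\[
|\E\psi_{\lambda_s}(\eta)|\le4\nu\beta_s,\qquad\E\psi_{\lambda_s}(\eta)^2\le4\nu\lambda_s^{2-q_s}=4\nu nh^2 .
\]
Let $b_s$ be the average of the constants $\E\psi_{\lambda_s}(\eta)$. Then $|b_s|\le C\beta_s$ and $|\E_Xe_s-b_s|\le Ch$, and the conditional variance of $e_s$ is at most $Cnh^2/K=Ch$. With independence, this gives the first three bounds in \eqref{A4}, and also
\[
|\E_Xe_0e_1|\le C(\beta_0+h)(\beta_1+h)\le C(\beta_0\beta_1+h^{3/2}).
\]
If $\beta_0\beta_1\ne0$, then $\beta_0\beta_1=(nh^2)^{-a_{ij}}$. The condition $h\ge h''_{ij}$ says exactly that this is at most $h\sqrt{Lh}$.
\end{proof}

\begin{lemma}\label{lem4}
We have $|\E(Q_{ij,k}-A_k)|\le Ch\Delta$ and $\E(Q_{ij,k}-A_k)^2\le CBh\Delta$.
\end{lemma}

\begin{proof}
Let $T=(\bar X_0+e_0)(\bar X_1+e_1)$. Let $\Omega_0$ be the part of $O\cap F$ on which $|Z_s(\omega)-\bar X_s|\le u/2$ for $s=0,1$. By Lemmas \ref{lem1}--\ref{lem3}, $\Pr(\Omega_0^c)\le ChL$.

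On $\Omega_0\cap G$, the indicator in \eqref{eq-Q} equals one and $Q_{ij,k}=\psi_B(T)$. On $\Omega_0\setminus G$, the indicator vanishes unless $|\bar X_0|\vee|\bar X_1|\le2u$. Hence
\begin{equation}\label{A5}
\begin{split}
\E|Q_{ij,k}-\psi_B(T)\one_G|&\le2B\Pr(\Omega_0^c)+\E\big[\one_{O\setminus G}\,\E_X\{(2u+|e_0|)(2u+|e_1|)\}\big]\\
&\le CBhL+Cu^2\Pr(G^c)\le Ch\Delta .
\end{split}
\end{equation}

Next, $|T|\one_G\le V_1+V_2$, where
\[
V_1=\one_G\big(M_0^2+M_1^2+|\bar X_0e_1|+|\bar X_1e_0|+|e_0e_1|\big),\qquad V_2=R_0^2+R_1^2 .
\]
Lemma \ref{lem1} gives $\E(\bar X_s^2\one_G)\le Ch$ and $\E V_2\le Ch\Delta$. With \eqref{A4}, we also get $\E V_1^2\le Ch^2\le CBh\Delta$. Therefore
\begin{equation}\label{A6}
\begin{split}
\E\{|T-\psi_B(T)|\one_G\}&\le\E(V_1^2/B+V_2)\le Ch\Delta,\\
\E\{\psi_B(T)^2\one_G\}&\le\E(2V_1^2+2BV_2)\le CBh\Delta .
\end{split}
\end{equation}

Finally, we expand $T$. By \eqref{A2} and \eqref{A4},
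\[
|\E(\bar X_se_{1-s}\one_G)|\le|b_{1-s}|\,|\E(\bar X_s\one_G)|+Ch\sqrt L\,\E(|\bar X_s|\one_G)\le Ch\Delta
\]
and $|\E(e_0e_1\one_G)|\le Ch\Delta$. So $|\E(T\one_G)-\E A_k|\le Ch\Delta$. With \eqref{A5} and \eqref{A6}, this proves the first claim. The second follows from \eqref{A5}, \eqref{A6}, and the bounds $|Q_{ij,k}-\psi_B(T)\one_G|\le2B$ and $A_k^2\le Ch^2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm3}]
Expectations are now unconditional. The variable $D_k=Q_{ij,k}-A_k$ is $\FF_{\tau_{k+2K}}$-measurable, and $|D_k|\le CB$. Since $e^x\le1+x+Cx^2$ on bounded intervals, Lemma \ref{lem4} gives
\[
\E\{\exp(\pm D_k/B)\mid\FF_{\tau_k}\}\le\exp(Ch\Delta/B).
\]
Split the indices $k$ into the $2K$ residue classes modulo $2K$. Each class has at most $1/h$ members, and their windows are disjoint. Successive conditioning within each class and H\"older's inequality across classes yield
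\[
\E\exp\Big(\pm\frac1{2KB}\sum_kD_k\Big)\le\exp(C\Delta/B).
\]
By Markov's inequality, with probability at least $1-2e^{-2L}\ge1-\delta$,
\begin{equation}\label{A7}
\Big|\frac1{2K}\sum_kD_k\Big|\le C\Delta+2BL\le C\Delta .
\end{equation}

It remains to sum the $A_k$. Let $g(x)=\{x\wedge(2-x)\}\vee0$, so that $\int g^2=2/3$. Fix $t\in(\tau_{m-1},\tau_m]$. The weights of window $k$ vanish at $t$ unless $1\le m-k\le2K$. In that case, counting the terms of \eqref{eq-Z} whose time interval contains $t$ gives $w_s(t)=g\{(m-k)/K\}+O(1/K)$. Hence $\frac3{2K}\sum_kw_0(t)w_1(t)$ is bounded, and it equals $1+O(1/K)$ when $2K\le m\le n-2K$. Therefore
\[
\Big|\frac3{2K}\sum_kA_k-\Gamma_{ij}\Big|\le C(K^{-1}+h)\le Ch .
\]
With \eqref{A7}, this proves \eqref{eq-up}.

If $\pi<1$, then $u^{2-\pi}/\sqrt h$ is bounded by a constant depending only on $\pi$. Finally, let $h^\star$ be $h^{\md}_{ij}$ or $h^{\ind}_{ij}$, with $Lh^\star\le1/2$. By \eqref{A1} applied to $h^\star$, we have $nh^\star>2$. So the smallest even $K\ge nh^\star$ satisfies $h\le2h^\star\le1/L$. This gives the remaining claims.
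\end{proof}

\subsection{Preliminaries for the lower bounds}\label{secA2}

From now on $C$ depends only on $\alpha_i$ and $\alpha_j$. For probability measures $P$ and $P'$, let $\Aff=\int\sqrt{dP\,dP'}$ and $H^2=2(1-\Aff)$, and let $\KL$ be the Kullback--Leibler divergence. We use the standard inequalities (Tsybakov, 2009, Chapter 2)
\[
\int dP\wedge dP'\ge\tfrac12\Aff^2,\qquad\Aff^2\ge e^{-\KL},\qquad H^2\le\KL,\qquad H^2\le\|P-P'\|_1 .
\]
The squared Hellinger distance $H^2$ is jointly convex, is subadditive over products, and does not increase under measurable maps. For a pair of variables $(U,V)$, the triangle inequality gives
\begin{equation}\label{A8}
H^2(P_{U,V},P'_{U,V})\le2H^2(P_U,P'_U)+2\E_PH^2(P_{V|U},P'_{V|U}).
\end{equation}

\paragraph{Reduction to two hypotheses.}
Let $h$ be $h^{\md}_{ij}$ or $h^{\ind}_{ij}$, so that \eqref{A1} holds. Put $r=c\sqrt{Lh}\le c$, where $c$ will be small and $C$ never depends on $c$. We work with two assets, labeled 1 and 2, that have the tail indices $\alpha_i$ and $\alpha_j$, the smaller one first. They are observed at the times $k/n$ and have no drift or jumps. All other assets are identically zero.

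We construct two laws $P_0$ and $P_1$ of the data. Each is a mixture of models in the class that share one constant volatility matrix. Between the two matrices, the off-diagonal entry differs by $r$, and the sum of the four entries differs by at least $2r$. We show that, for small $c$,
\begin{equation}\label{A9}
\Aff(P_0,P_1)^2\ge e^{-L/4}.
\end{equation}
Every test between $P_0$ and $P_1$ then has average error probability at least $\delta^{1/4}/4\ge2\delta$. This proves the lower bound for $i\ne j$, with radius $r/2$.

For $i=j$, give both assets the index $\alpha_i$ and observe only their average. By convexity, the averaged model is in the class. Its volatility differs by at least $r/2$ between the hypotheses, and \eqref{A9} is preserved. So the lower bound holds with radius $r/4$.

\paragraph{The case $\kappa_{ij}=2$.}
Here $h=n^{-1/2}$ for both classes. Under $P_\theta$, $\theta\in\{0,1\}$, let the prices be standard Brownian motions with correlation $\theta r$. Let all noise variables be i.i.d.\ $N(0,\eta)$, with a constant $\eta>0$ small enough for Assumption \ref{as1}(d). The vectors $(Y_{1,\cdot}\pm Y_{2,\cdot})/\sqrt2$ are independent, with covariance matrices $(1\pm\theta r)\Lambda+\eta\,\mathrm{Id}$, where $\Lambda_{kl}=(k\wedge l)/n$. The $m$-th largest eigenvalue of the random walk covariance $\Lambda$ is at most $Cn/m^2$. Hence
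\[
\KL\le Cr^2\sum_{m\ge1}(1\wedge n/m^2)^2\le Cr^2\sqrt n=Cc^2L,
\]
which gives \eqref{A9}.

\paragraph{Noise with a hidden location.}
The other cases use centered noise that usually equals a prescribed number $b$. Fix $q\in(1,2)$ and $\kappa=q/(q-1)$. For $b\ne0$, put
\[
\varrho(b)=\frac{|b|^\kappa}{1+|b|^\kappa},\qquad m(b)=\frac b{|b|^\kappa}.
\]
Let $\QQ_b$ be the law of a variable $\zeta$ that equals $0$ with probability $1-\varrho(b)$ and is otherwise drawn from $N(-b-m(b),m(b)^2)$. Let $\QQ_0$ be the point mass at $0$.

\begin{lemma}\label{lem5}
\begin{enumerate}
\item[(a)] If $\zeta\sim\QQ_b$, then $\E(b+\zeta)=0$, $\E|b+\zeta|^q\le3$, $\Pr(\zeta\ne0)\le|b|^\kappa$ and $\Pr(\zeta=0)\ge\exp(-|b|^\kappa)$.
\item[(b)] Let $b$ and $b'$ be centered and jointly Gaussian, with standard deviations at most $C_1\beta$, where $\beta\le1$. Then $\E H^2(\QQ_b,\QQ_{b'})\le C_2\beta^{\kappa-2}\E(b-b')^2$, where $C_2$ depends only on $C_1$ and $\kappa$.
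\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the mean is $(1-\varrho)b-\varrho m=0$. Since $|m|^q=|b|^{-\kappa}$ and $q<\kappa$,
\[
\E|b+\zeta|^q\le(1-\varrho)|b|^q+\varrho(2m^2)^{q/2}\le\frac{|b|^q+2}{1+|b|^\kappa}\le3 .
\]
The other two claims are immediate.

For (b), the two components of $\QQ_b$ are mutually singular. The Fisher information at $b\ne0$ is therefore
\[
\mathcal J(b)=\frac{\varrho'^2}{\varrho(1-\varrho)}+\varrho\,\frac{(1+m')^2+2m'^2}{m^2}\le C\big(|b|^{\kappa-2}+|b|^{3\kappa-2}\big).
\]
Here we used $\varrho'=\kappa\varrho(1-\varrho)/b$, $m'/m=(1-\kappa)/b$ and $m^{-2}=|b|^{2\kappa-2}$. The curve $b\mapsto\sqrt{d\QQ_b}$ is continuous in $L^2$ and has speed $\sqrt{\mathcal J(b)}/2$ away from zero. With $\bar b=|b|\vee|b'|$, it follows that
\[
H^2(\QQ_b,\QQ_{b'})\le C(b-b')^2(\bar b^{\kappa-2}+\bar b^{3\kappa-2}).
\]
The Cauchy--Schwarz inequality and Gaussian moment bounds finish the proof.
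\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

It remains to prove \eqref{A9} when $\kappa=\kappa_{ij}>2$. Let $W_1$ and $W_2$ be independent standard Brownian motions. Under $P_0$, the prices are $(W_1,W_2)$ and there is no noise. Under $P_1$, the prices are $(W_1+rW_2,W_2)$ and only asset 1 has noise. To define it, let $\vartheta=1/(nh)\le1$, $b_0=0$ and
\[
b_k=(1-\vartheta)b_{k-1}-r\big\{W_2(k/n)-W_2((k-1)/n)\big\}.
\]
Put $\epsilon_{1,k}=b_k+\zeta_k$, where the $\zeta_k\sim\QQ_{b_k}$ are independent given the prices. Assumption \ref{as1} holds by Lemma \ref{lem5}(a). Each $b_k$ is centered Gaussian with variance at most $r^2/(n\vartheta)=r^2h$.

Let $\widetilde P$ be the law that the data would have under $P_1$ if every $\zeta_k$ were replaced by zero. Under $\widetilde P$, the $k$-th increment of the first coordinate is the increment of $W_1$ minus $\vartheta b_{k-1}$. The $b_k$ are functions of the observed second coordinate. Hence
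\[
\KL(\widetilde P,P_0)=\frac{n\vartheta^2}2\sum_{k=1}^n\E b_{k-1}^2\le\frac{r^2}{2h}=\frac{c^2L}2 .
\]
Lemma \ref{lem5}(a) gives $dP_1\ge\exp(-\sum_k|b_k|^\kappa)\,d\widetilde P$. By \eqref{eq-hmd},
\[
\sum_k\E|b_k|^\kappa\le Cn(r\sqrt h)^\kappa=Cc^\kappa n(h\sqrt L)^\kappa=Cc^\kappa L .
\]
Jensen's inequality under $\widetilde P$ now yields
\[
\log\Aff(P_0,P_1)^2\ge2\log\E_{\widetilde P}\Big\{e^{-\sum_k|b_k|^\kappa}\frac{dP_0}{d\widetilde P}\Big\}^{1/2}\ge-\Big(\frac{c^2}2+Cc^\kappa\Big)L .
\]
This is \eqref{A9} for small $c$. \qed

\subsection{Proof of Theorem \ref{thm4}}

Again we may assume $\kappa_{ij}>2$. The hidden locations are now drawn independently of the prices. Given the locations, the noise satisfies Assumptions \ref{as1}(d) and \ref{as2}. So $P_0$ and $P_1$ will be mixtures of models in $\mathcal P^{\ind}$.

We cut the ticks into blocks of length $K\in[nh/2,nh]$, and complete the last block with extra observations if necessary. The noise will vanish at the ends of the blocks. Measured from the start of each block, the data of different blocks will be i.i.d. There are at most $3/h$ blocks. It therefore suffices to show that, for one block,
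\begin{equation}\label{A10}
H^2\le Cr^2 .
\end{equation}
Indeed, for small $c$ this gives $\Aff^2\ge(1-Cr^2)^{6/h}\ge\exp(-Cc^2L)$, and \eqref{A9} follows. We index the ticks of the block by $l=0,\ldots,K$.

\paragraph{Case 1: $h=h'_{ij}$.}
Let $\kappa=\kappa_{ij}$ and choose $K=2^D$ with $D$ an integer. Since $nh\cdot h^{\kappa/2}=1$, we have $K/n\le h\le K^{-2/\kappa}$. Under $P_\theta$, the prices are $(W_1+\theta rW_2,W_2)$, and asset 2 has no noise.

For $d=1,\ldots,D$, divide the block into $K/2^d$ intervals of $2^d$ ticks. A tent of level $d$ is a symmetric triangular function of height one on such an interval. L\'evy's construction of Brownian motion gives
\[
W_2(l/n)=\frac lKW_2(K/n)+\sum_{d=1}^DS_d(l),
\]
where $S_d$ is a linear combination of the tents of level $d$ with independent $N(0,2^d/(4n))$ coefficients.

Let $b_1,\ldots,b_D$ be independent of each other and of the prices. Each $b_d$ is a linear combination of the tents of level $d$ with independent $N(0,\beta_d^2)$ coefficients. We take
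\[
\beta_d=2^{-d/\kappa},\qquad w_d=(1-2^{-1/(2\kappa)})(2^d/K)^{1/(2\kappa)} .
\]
The noise of asset 1 is
\[
\epsilon_{1,l}=\sum_{d=1}^Dw_d\{b_d(l)+\zeta_d(l)\},
\]
where the $\zeta_d(l)\sim\QQ_{b_d(l)}$ are independent given the locations and the prices. We have $\sum_dw_d\le1$. By Lemma \ref{lem5}(a) and Minkowski's inequality, Assumption \ref{as1}(d) holds given the locations.

Put $f_d=rS_d/w_d$. Its coefficients have variance $v_d=r^22^d/(4nw_d^2)$, and
\begin{equation}\label{A11}
\frac K{2^d}\cdot\frac{v_d}{\beta_d^2}=\frac{r^2K}{4nw_d^2\beta_d^2}\le Cr^2\Big(\frac{2^d}K\Big)^{1/\kappa}.
\end{equation}
The right side sums over $d$ to at most $Cr^2$. It also shows that $v_d\le C\beta_d^2$.

The data of the block are a function, not depending on $\theta$, of the variables $\zeta_d(l)$ and of
\[
U=\Big(W_2(l/n),\ \ W_1(l/n)+\theta r\frac lKW_2(K/n),\ \ \tilde b_d(l)\Big)_{l,d},\qquad\tilde b_d=b_d+\theta f_d .
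\]
Given $W_2$, the two laws of $U$ are Gaussian and differ only in their means. By \eqref{A11}, the divergence between the two laws of $U$ is
\[
\frac{r^2}2+\frac12\sum_d\frac K{2^d}\cdot\frac{v_d}{\beta_d^2}\le Cr^2 .
\]
Given $U$, the $\zeta_d(l)$ are independent with laws $\QQ_{\tilde b_d(l)-\theta f_d(l)}$. By subadditivity and Lemma \ref{lem5}(b), the expected squared Hellinger distance between the two conditional laws is at most
\[
C\sum_dK\beta_d^{\kappa-2}v_d=C\sum_d\frac K{2^d}\cdot\frac{v_d}{\beta_d^2}\le Cr^2 .
\]
Now \eqref{A8} gives \eqref{A10}.

\paragraph{Case 2: $h=h''_{ij}>h'_{ij}$.}
Both assets now have conjugate exponents $\kappa_1,\kappa_2>2$. Take $K=\lfloor nh\rfloor$ and, for $m=1,2$,
\[
\beta_m=(nh^2)^{-1/(\kappa_m-2)},\qquad t_m=\beta_m\sqrt{2c/h}.
\]
By \eqref{A1}, $\beta_m\le\sqrt h$, so $t_m^2\le2c$. The definition of $h''_{ij}$ gives $\beta_1\beta_2=h\sqrt{Lh}$. For $c\le1/2$, we obtain
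\begin{equation}\label{A12}
t_1t_2=2r,\qquad K(t_m\sqrt h)^{\kappa_m}\le(2c)^{\kappa_m/2}\beta_m^2/h\le t_m^2 .
\end{equation}

Under $P_\theta$, let $X=(X_1,X_2)^\top$ consist of standard Brownian motions with correlation $\theta r$. Independently of $X$, let $V_1$ and $V_2$ be standard Brownian bridges on $[0,K/n]$, obtained from Brownian motions with correlation $(1-\theta)/2$. Put $b_m(l)=t_mV_m(l/n)$ and
\[
\epsilon_{m,l}=b_m(l)+\zeta_m(l).
\]
Given $X$ and the locations, the $\zeta_m(l)$ are independent with laws $\QQ_{b_m(l)}$, defined with the exponent $\kappa_m$. We write $\zeta_m$ for the vector $(\zeta_m(l))_l$.

The data of the block are a function of $X(K/n)$, $\zeta_1$, $\zeta_2$ and
\[
U(l)=X(l/n)-\frac lKX(K/n)+(b_1(l),b_2(l))^\top .
\]
The endpoint $X(K/n)$ is independent of $(U,\zeta_1,\zeta_2)$, and its two laws satisfy $H^2\le Cr^2$. Since $\theta r+(1-\theta)t_1t_2/2=r$, the process $U$ has the same law under both hypotheses. It is a Brownian bridge with covariance matrix
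\[
\Sigma=\begin{pmatrix}1+t_1^2&r\\ r&1+t_2^2\end{pmatrix}.
\]
Let $\Pi_\theta$ be the conditional law of $(\zeta_1,\zeta_2)$ given $U$, with marginals $\Pi_{\theta,1}$ and $\Pi_{\theta,2}$. It remains to show that $\E H^2(\Pi_0,\Pi_1)\le Cr^2$.

First, we compare $\Pi_\theta$ with the product of its marginals. The signed measure $\chi=\Pi_\theta-\Pi_{\theta,1}\otimes\Pi_{\theta,2}$ has zero marginals. Let $E_*=\{\zeta_1\ne0,\zeta_2\ne0\}$. The restriction of $\chi$ to $\{\zeta_1\ne0,\zeta_2=0\}$ is then minus the first marginal of $\chi|_{E_*}$. The same holds with the two coordinates exchanged, and $\chi\{(0,0)\}=\chi(E_*)$. Hence $\|\chi\|_1\le4|\chi|(E_*)$. With $T_m=\sum_l|b_m(l)|^{\kappa_m}$, Lemma \ref{lem5}(a) gives
\[
|\chi|(E_*)\le\E(T_1T_2\mid U)+\E(T_1\mid U)\,\E(T_2\mid U).
\]
Each $b_m(l)$ is centered Gaussian with standard deviation at most $t_m\sqrt h$. So $(\E T_m^2)^{1/2}\le Ct_m^2$ by Minkowski's inequality and \eqref{A12}. The Cauchy--Schwarz inequality yields
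\begin{equation}\label{A13}
\E H^2(\Pi_\theta,\Pi_{\theta,1}\otimes\Pi_{\theta,2})\le\E\|\chi\|_1\le Ct_1^2t_2^2\le Cr^2,\qquad\theta=0,1 .
\end{equation}

Second, we compare the marginals. Under $P_\theta$, the triple $(U,V_1)$ is a Brownian bridge with a constant covariance matrix. Gaussian regression gives
\[
V_1=z_\theta^\top\Sigma^{-1}U+(1-z_\theta^\top\Sigma^{-1}z_\theta)^{1/2}\,V^\perp,\qquad z_\theta=\big(t_1,(1-\theta)t_2/2\big)^\top,
\]
where $V^\perp$ is a standard bridge independent of $U$. For small $c$, we have $z_\theta^\top\Sigma^{-1}z_\theta\le1/2$, so the coefficients in this formula change by at most $Ct_2$ when $\theta$ changes. Use the same $U$ and $V^\perp$ for both hypotheses. The two resulting versions of $b_1(l)$ are centered and jointly Gaussian, with standard deviations at most $t_1\sqrt h$. Their difference has standard deviation at most $Ct_1t_2\sqrt h$. Joint convexity, subadditivity, Lemma \ref{lem5}(b) and \eqref{A12} give
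\[
\E H^2(\Pi_{0,1},\Pi_{1,1})\le CK(t_1\sqrt h)^{\kappa_1}t_2^2\le Ct_1^2t_2^2\le Cr^2 .
\]
By symmetry, the same bound holds for the second marginals. With \eqref{A13} and the triangle inequality, we get $\E H^2(\Pi_0,\Pi_1)\le Cr^2$. This proves \eqref{A10}. \qed

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}

\begin{proof}[Proof of Proposition \ref{prop1}]
Part (a) follows from Theorem \ref{thm1} or \ref{thm3} with $\delta=p^{-b-2}$ and a union bound.

For (b), take the two one-asset hypotheses of Section \ref{secA2} with $\delta=1/p$. Let the $p$ assets be independent, and assign to each one a hypothesis by an independent fair coin. The posterior law of the $p$ labels is a product. So the largest probability of recovering all labels is the product of the largest probabilities for single labels. This is at most $(1-2/p)^p\le e^{-2}$. An estimator recovers all labels whenever its maximum norm error is below $r/4$, which proves (b).
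\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $h^*=r'^2/L'$, which is \eqref{eq-hmd} with $L'$ in place of $L$. We have $2h^*\le1/L'$, and $nh^*>2$ by \eqref{A1}. So $\mathcal K$ contains some $K^*\in[nh^*,2nh^*]$. The set $\mathcal K$ has at most $\log_2n$ elements. By Theorem \ref{thm1} and a union bound, with probability at least $1-\delta$, every $\mathcal I_K$ with $K\ge K^*$ contains $\Gamma_{ij}$. On this event $\widehat K\le K^*$, so both $\widehat\Gamma^{\mathrm{ad}}_{ij}$ and $\Gamma_{ij}$ lie in $\mathcal I_{K^*}$. The length of this interval is at most $2\sqrt2\,C_0r'\le3C_0r'$.
\end{proof}

\end{document}
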